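# Mean-Field Price Formation on Multi-Asset Trees: How Far Uniqueness Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujii proved that agents with exponential utilities clear the market for one stock on a binomial tree at unique transition probabilities. With $d$ stocks, a dependence structure must also be prescribed. We take this to be a $C^1$ rule assigning a strictly positive joint law to the marginal up-probabilities. For bounded liabilities an equilibrium exists under every such rule, and it is unique if the rule is log-linear. Our main result determines how far a rule may deviate from log-linearity if uniqueness is to hold for all lattices and all bounded liabilities: the critical relative deviation is $d^{-(1/2+o(1))d}$. Above it, some one-period market has at least three equilibria. Consequently, a copula for an infinite list of stocks, under the same regularity assumptions, guarantees uniqueness for every $d$ if and only if it splits into independent singletons and pairs with constant odds ratios. Every nonsingular Gaussian copula other than independence fails once $d$ exceeds an absolute constant. If exactly one pair is correlated, uniqueness is guaranteed if and only if $d\le3$.

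**Keywords:** mean-field game, market clearing, multiple equilibria, copula, log-linear model, anti-Hadamard matrix

## 1 Introduction

Mean-field games, introduced by Lasry & Lions [15] and Huang, Malhamé & Caines [13], reduce an interaction among many agents to an optimization problem and a consistency condition. In price formation, that condition is market clearing. Continuous-time models of this kind were developed by Fujii & Takahashi [7] and, for exponential utilities in incomplete markets, by Fujii & Sekine [6]. Sekine [17] gives a recent extension to default risk.

Fujii [5] made the problem explicitly solvable by placing a single stock on a binomial lattice and treating its transition probabilities as the unknowns. The equilibrium is unique for arbitrary bounded liabilities. The concluding section of [5] proposes the multi-asset case as an open direction. It observes that market clearing leaves some probabilities undetermined, so that a dependence structure has to be imposed. Indeed, the usual product lattice for $d$ stocks [3] has $2^d$ branches at each node and only $d$ clearing conditions.

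The closest multi-asset work we know is by Fukasawa, Sato & Sekine [8]. Their lattice has $d+1$ branches, so the market is complete and no such choice arises. Multiple equilibria are known in incomplete markets with wealth effects; see Hens, Schmedders & Voss [12]. Exponential utility has no wealth effects, and one might expect any reasonable dependence structure to preserve the uniqueness theorem of [5].

In this work, we show that existence does extend, while uniqueness extends only to a thin neighborhood of one family. All dependence structures below are $C^1$ and strictly positive.

- **Existence.** Every structure admits an equilibrium. For log-linear structures it is unique and given by a backward recursion (Theorem 2.2).
- **A sharp threshold.** We measure the deviation from log-linearity by a defect in $[0,1]$. Below a level $d^{-(1/2+o(1))d}$, every market has a unique equilibrium. Above another level of the same form, every structure admits a market with at least three (Theorem 3.1).
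- **Copulas.** A copula for an infinite list of stocks guarantees uniqueness for all $d$, all lattices and all bounded liabilities exactly when it is a product of singletons and Plackett pairs (Theorem 4.1).
- **Gaussian dependence.** In large enough dimension, any nonzero correlation destroys this guarantee. With one correlated pair, the critical dimension is four (Theorem 5.1).

The exponent comes from the ill-conditioned sign matrices of Alon & Vũ [1], who built on Håstad [11]. We also use two familiar ideas: marginal hedges are regressions under a pricing measure, as in Kramkov & Sîrbu [14], and equilibria can be counted by their indices, as in Dierker [4]. The new step is to build an ill-conditioned matrix into the pricing measures of agents on a common lattice, so that it amplifies the defect of an arbitrary structure in a prescribed direction.

The paper is organized as follows. Section 2 treats existence and log-linear structures. Section 3 states the threshold, and Sections 4 and 5 apply it to copulas. Section 6 concludes. The proofs are in Appendix A.

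## 2 Exponential utility with several stocks

### 2.1 The setup and notation

There are $N$ periods and $d\ge2$ stocks. The money market account grows by a factor $\beta\ge1$ per period. A joint move of the stocks is a point $x\in\mathcal X:=\{-1,1\}^d$, at which stock $k$ has gross return
$$\beta+\sigma_k(x_k-\mu_k)>0,\qquad \sigma_k>0,\quad \mu_k\in(-1,1).$$
Its risk-neutral up-probability is $q_k=(1+\mu_k)/2$. Every arbitrage-free binomial lattice has this form. We write $\|\cdot\|$ for the maximum norm of a vector or a function.

**Definition 2.1.** A *dependence structure* is a $C^1$ map $p\mapsto P_p$ from $(0,1)^d$ to the strictly positive probability laws on $\mathcal X$, with $P_p(x_k=1)=p_k$ for all $k$. It is *log-linear* if, for a fixed function $w>0$,
$$P_p(x)\propto w(x)e^{\theta(p)\cdot x}.$$

Each $w>0$ defines one log-linear structure. Its parameter $\theta:(0,1)^d\to\mathbb R^d$ is a diffeomorphism, by the mean parametrization of an exponential family.

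As in [5], there are a common factor $Y$ and idiosyncratic factors $Z^i$. A *node* $\omega$ is a possible history of the stock moves and of $Y$.

**Assumption 2.1.**

(i) $Y$ is a finite-state Markov chain. At node $\omega$, the next stock move has law $P_{p(\omega)}$ and is conditionally independent of the next value of $Y$, which follows its own transition kernel.

(ii) The initial wealths, risk aversions and idiosyncratic factors $(\xi_i,\gamma_i,Z^i)$ are i.i.d. and independent of the common variables. The $\xi_i$, $\gamma_i>0$ and $1/\gamma_i$ are bounded and known to agent $i$ at time zero. The process $Z^i$ is Markov in that agent's filtration.

(iii) The liability $F$ is a bounded measurable function of the terminal node and $Z^i_N$. The supply per capita $L(\omega)\in\mathbb R^d$ is given.

(iv) Agents are price-takers who observe the common history and their own variables.

A *market* is a choice of the horizon, the lattices, and the exogenous data in this assumption. The unknowns are the vectors $p(\omega)$.

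### 2.2 The individual optimization problem

An agent who invests $\phi_k$ in stock $k$ moves from wealth $X_n$ to $\beta X_n+\sum_k\phi_k\sigma_k(x_k-\mu_k)$. She maximizes $\mathbb E[-e^{-\gamma(X_N-F)}]$ over adapted strategies. For $g:\mathcal X\to\mathbb R$, define the hedge map
$$H(g):=\operatorname*{argmin}_{a\in\mathbb R^d}\ \sum_{x\in\mathcal X}e^{g(x)-a\cdot(x-\mu)}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold. Starting from $V_N=e^{\gamma F}$, define at each node $\omega$ of time $n$*
$$G_n(x):=\log\mathbb E\bigl[V_{n+1}((\omega,x,Y_{n+1}),Z_{n+1},\gamma)\mid Y_n,Z_n,\gamma\bigr],$$
$$V_n:=\min_a\sum_xP_{p(\omega)}(x)e^{G_n(x)-a\cdot(x-\mu)}.$$
*Then $G_n$ is bounded, and the a.s. unique optimal position is*
$$\phi^*_{n,k}=\frac{H_k(\log P_{p(\omega)}+G_n)}{\gamma\beta^{N-n-1}\sigma_k}.$$

*Proof.* See Appendix A.1.

### 2.3 Mean-field equilibrium

**Definition 2.2.** The family $(p(\omega))$ is a *mean-field equilibrium* if at every nonterminal node the expectation of $\phi_n^*$ over the idiosyncratic variables equals $L(\omega)$. A dependence structure is *determinate* if every market has exactly one equilibrium.

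By the law of large numbers, this is the clearing condition of [5]. Let $\widehat{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,/\gamma]/\mathbb E[1/\gamma]$, with expectations over the idiosyncratic variables. At a node of time $n$ the condition reads
$$\Psi(p):=\widehat{\mathbb E}\,H(\log P_p+G_n)=\lambda,\qquad \lambda_k:=\frac{\beta^{N-n-1}\sigma_kL_k(\omega)}{\mathbb E[1/\gamma]}.\tag{2.1}$$

**Theorem 2.2.** *Under Assumption 2.1, an equilibrium exists for every dependence structure. Every log-linear structure is determinate, and its equilibrium is given backward in time by*
$$\theta(p(\omega))=\lambda-\widehat{\mathbb E}\,H(\log w+G_n).$$

*Proof.* See Appendix A.1.

## 3 The threshold for uniqueness

### 3.1 The defect of a dependence structure

For $f:\mathcal X\to\mathbb R$, let $\nabla_jf(x)=\tfrac12\bigl(f|_{x_j=1}-f|_{x_j=-1}\bigr)$, and put
$$\|\nabla f\|:=\max_j\|\nabla_jf\|,\qquad \kappa(f):=\max_{j\ne k}\|\nabla_j\nabla_kf\|.$$
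Then $\kappa(f)=0$ if and only if $f$ is affine.

Let $T_pe$ be the derivative of $\log P_p$ in the direction $e\in\mathbb R^d$, and let $W_p$ be the range of $T_p$. We have $E_{P_p}[T_pe]=0$ and $E_{P_p}[x\,T_pe]=2e$. Hence $W_p$ has dimension $d$ and contains no nonzero constant. The *defect* at $p$ is
$$\varepsilon(p):=\max_{f\in W_p\setminus\{0\}}\frac{\kappa(f)}{\|\nabla f\|}\in[0,1].$$
It compares the change in conditional log odds ratios with the change in conditional log odds. It vanishes identically if and only if the structure is log-linear.

**Definition 3.1.** A structure has *robust multiplicity* if some one-period market with $\gamma\equiv1$, finitely many agent types, no common factor and zero supply has at least three equilibria at which $D\Psi$ is invertible.

By the implicit function theorem, such equilibria survive small changes in the lattices, liabilities, type weights, risk aversions and supply.

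### 3.2 The main result

Let $\chi_n$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $n\times n$ matrices $A$ with entries $\pm1$. Alon & Vũ [1] proved that
$$\chi_n=n^{(1/2+o(1))n}.\tag{3.1}$$
Put $c:=2^{-148}/576$, and fix $d_0\ge600$ such that $c\chi_{d-147}>4d^2$ for all $d\ge d_0$. Define
$$\underline\varepsilon_d:=\frac1{4d^2(d+1)\chi_{d+1}+2d},\qquad \overline\varepsilon_d:=\frac d{c\chi_{d-147}-4d^2},$$
the latter for $d\ge d_0$. Both are $d^{-(1/2+o(1))d}$.

**Theorem 3.1.** *Let $P$ be a dependence structure on $d$ stocks.*

*(i) If $\varepsilon(p)<\underline\varepsilon_d$ for every $p$, then $P$ is determinate.*

*(ii) If $d\ge d_0$ and $\varepsilon(p)>\overline\varepsilon_d$ for some $p$, then $P$ has robust multiplicity. One of the equilibria can be taken arbitrarily close to $p$. All risk-neutral up-probabilities can be taken to be $1/2$, except possibly one equal to $2/3$.*

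*Proof.* See Appendices A.2–A.4.

### 3.3 Some implications

When the log-probabilities change by $f$, an agent's scaled position changes by the regression slope of $f$ on $x$ under her own pricing measure. If $f$ is affine, all agents obtain the same slope. With one stock every $f$ is affine, which explains the uniqueness in [5]. Otherwise the slope depends on the agent's liability. Theorem 3.1 says that a population can amplify the non-affine part by $d^{(1/2+o(1))d}$, and by no more.

## 4 Dependence specified by a copula

A copula is the law of a vector $(U_k)$ with uniform margins. It specifies joint moves by the rule that $x_k=1$ exactly when $U_k\le p_k$. Every structure obtained in this way has the following property.

**Definition 4.1.** A dependence structure is *consistent* if, for every set $I$ of stocks, the law of $x_I$ under $P_p$ depends only on $p_I$. We call this structure $P^I$ a *margin* of $P$.

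A *Plackett pair* is a two-stock structure whose odds ratio $P_{++}P_{--}/(P_{+-}P_{-+})$ does not depend on $p$; see [16] and the discussion by Geenens [9]. It is well known that log-linear models are generally incompatible with marginalization [10]. Part (ii) below is the elementary form of this fact that we need.

**Theorem 4.1.**

*(i) Let $P^0$ be a dependence structure that is not log-linear. For all sufficiently large $d$, depending only on $P^0$, every consistent structure on $d$ stocks with margin $P^0$ has robust multiplicity.*

*(ii) A consistent structure is log-linear if and only if it is an independent product of singletons and Plackett pairs.*

*(iii) Let $P^{(d)}$, $d\ge2$, be consistent structures, each being the margin of the next on its first $d$ stocks. They are all determinate if and only if they are all such products. Otherwise $P^{(d)}$ has robust multiplicity for all large $d$.*

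*Proof.* See Appendix A.5.

Thus, as the list of stocks grows, consistency and determinacy together forbid any stock from being dependent on two others. Richer dependence with guaranteed uniqueness is available from Theorem 2.2, but only by giving up consistency.

## 5 Examples and implications

### 5.1 Gaussian copulas

Let $\zeta\sim N(0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix, and let $x_k=1$ exactly when $\zeta_k\le\Phi^{-1}(p_k)$.

**Theorem 5.1.**

*(i) There is an absolute constant $d_1$ such that every Gaussian structure with $d\ge d_1$ and $\Sigma\ne I$ has robust multiplicity.*

*(ii) Suppose exactly one pair of stocks has a nonzero correlation. Then the structure is determinate if $d\le3$, and has robust multiplicity if $d\ge4$.*

*Proof.* See Appendix A.6.

Neither part depends on the size of the correlations. In (ii), adding two stocks that are independent of each other and of the pair is enough to lose determinacy.

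### 5.2 A nearly log-linear copula

Join stocks 1 and 2 by the Farlie–Gumbel–Morgenstern copula $uv(1+\delta(1-u)(1-v))$, and let the others be independent. As $\delta\downarrow0$, expansion of the logarithm gives, in $C^1$ norm,
$$\nabla_1\nabla_2\log P_p=\frac\delta4-\frac{\delta^2}8(1-2p_1)(1-2p_2)+O(\delta^3).$$
Also $\nabla_kT_pe=e_k/(2p_k(1-p_k))+O(\delta\|e\|)$. So $\sup_p\varepsilon(p)$ is of exact order $\delta^2$, uniformly in $d$. By Theorem 3.1, determinacy first fails at
$$d=(4+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

### 5.3 Limits of the results

Our negative results concern the worst case over liabilities and lattices. For a fixed structure and fixed $\mu$, equation (2.1) has a unique solution whenever $\lambda$ and the oscillation of $G_n$ in $x$ are uniformly small enough. Indeed, $H(\log P_p)$ vanishes only at $p=q$, where its derivative is $2\operatorname{Cov}_{P_q}(x)^{-1}$. Lemma A.1(iv) confines all solutions to a compact set, and the inverse function theorem applies. We have made no attempt to optimize $c$, $d_0$ or $d_1$.

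## 6 Concluding remarks and future research directions

For exponential utility of terminal wealth, the existence theorem of [5] extends to every dependence structure in Definition 2.1. Its uniqueness theorem extends up to a defect of $d^{-(1/2+o(1))d}$ and no further.

Two questions remain. The first is the least value of $d_1$, which Theorem 5.1(ii) shows to be at least four. The second is how the threshold changes under a fixed bound on the liabilities, since our construction uses nearly degenerate pricing measures.

## Appendix A. Proofs of Main Results

From now on, $e_k$ denotes the $k$-th unit vector. Let $\mathcal Q$ be the set of strictly positive laws on $\mathcal X$ with mean $\mu$. For $Q\in\mathcal Q$, put
$$K_Q:=\operatorname{Cov}_Q(x),\qquad B_Qf:=K_Q^{-1}E_Q[(x-\mu)f].$$
Thus $a=B_Qf$ solves the normal equations
$$E_Q\bigl[(x-\mu)\bigl(f-a\cdot(x-\mu)\bigr)\bigr]=0.\tag{A.1}$$
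Let $\mathcal M=\mathcal M(\mu)$ be the closed convex hull of the maps $B_Q$. It lies in the affine space $\mathcal L$ of linear maps $\mathbb R^{\mathcal X}\to\mathbb R^d$ that send each affine function to its slope.

For an affinely independent set $S$ of $d+1$ vertices, let $B_Sf$ be the slope of the affine function that agrees with $f$ on $S$.

### A.1 Proofs of Theorems 2.1 and 2.2

**Lemma A.1.**

*(i) $H$ is well defined and smooth, and $H(g+\alpha+b\cdot x)=H(g)+b$. The law $Q_g\propto e^{g-H(g)\cdot x}$ lies in $\mathcal Q$, and $DH(g)=B_{Q_g}$. Moreover $Q_{\log Q}=Q$ for $Q\in\mathcal Q$.*

*(ii) Every $M\in\mathcal M$ is a convex combination of the $B_S$. Hence $\mathcal M$ is compact, and $\|Mf\|\le(d+1)\chi_{d+1}\|f\|$.*

*(iii) For every law $Q$ with mean $\mu$, not necessarily positive, there is $M\in\mathcal M$ such that $a=Mf$ solves (A.1) for all $f$.*

*(iv) With $\mathrm{KL}$ denoting relative entropy,*
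$$2H(\log P_p+G)\cdot(p-q)\ge\max_k\mathrm{KL}\bigl(\mathrm{Ber}(q_k)\,|\,\mathrm{Ber}(p_k)\bigr)-(\max G-\min G).$$

*Proof.* (i) The objective defining $H$ is strictly convex and coercive, since $\mu$ is interior to the cube. Its first-order condition says that $Q_g$ has mean $\mu$. Implicit differentiation gives (A.1), and the other claims follow from uniqueness of the minimizer.

(ii) By Cramer's rule and the Cauchy–Binet formula, $B_Q$ is the average of the $B_S$ with weights proportional to $(\det A_S)^2\prod_{x\in S}Q(x)$, where $A_S$ has rows $(1,x)$, $x\in S$. This is a classical property of least squares [2]. Each $A_S$ is an invertible sign matrix of order $d+1$, which gives the bound.

(iii) Approximate $Q$ by elements of $\mathcal Q$ and use compactness.

(iv) Put $g=\log P_p+G$, $a=H(g)$ and $m=\log E_{P_p}e^{G-a\cdot(x-\mu)}$. Jensen's inequality gives $m\ge\min G-2a\cdot(p-q)$. On the other hand, $m=E_{Q_g}G-\mathrm{KL}(Q_g|P_p)$. Relative entropy dominates that of each marginal, so the claim follows. ∎

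*Proof of Theorem 2.1.* Suppose the value at time $n+1$ is $-\exp(-\gamma\beta^{N-n-1}X_{n+1})V_{n+1}$, with $\log V_{n+1}$ bounded. Put $a_k=\gamma\beta^{N-n-1}\sigma_k\phi_k$. By Assumption 2.1, its conditional expectation at time $n$ is
$$-e^{-\gamma\beta^{N-n}X_n}\sum_xP_{p(\omega)}(x)e^{G_n(x)-a\cdot(x-\mu)}.$$
The unique maximizer is $a=H(\log P_{p(\omega)}+G_n)$. Since $H$ is continuous and there are finitely many nodes, $\log V_n$ is bounded. Backward induction completes the proof. ∎

*Proof of Theorem 2.2.* The function $G_n$ depends only on the probabilities at later nodes. Hence the equilibria are exactly the families obtained by solving (2.1) backward in time.

By Lemma A.1(iv), $\Psi(p)\cdot(p-q)\to\infty$ as $p$ approaches the boundary of $(0,1)^d$. So $\Psi$ is proper. For every $\lambda$, the straight homotopy from $\Psi(p)-\lambda$ to $p-q$ has no zero near the boundary. Thus $\Psi$ has Brouwer degree one and is onto.

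In the log-linear case, Lemma A.1(i) gives $\Psi(p)=\theta(p)+\widehat{\mathbb E}H(\log w+G_n)$, and $\theta$ is a bijection. ∎

### A.2 A criterion, and proof of Theorem 3.1(i)

**Lemma A.2.** *Fix $\mu$.*

*(i) If $MT_p$ is invertible for all $p$ and all $M\in\mathcal M$, then every market with this $\mu$ has a unique equilibrium.*

*(ii) If $\det(MT_p)<0$ for some $p$ and some $M\in\mathcal M$, then robust multiplicity occurs with this $\mu$, with one equilibrium arbitrarily close to $p$.*

*Proof.* (i) Lemma A.1 allows differentiation under the expectation, and gives $D\Psi(p)=MT_p$ for some $M\in\mathcal M$. A proper local diffeomorphism from a connected manifold to $\mathbb R^d$ is a covering map, hence a bijection.

(ii) By continuity we may take a finite convex combination $M=\sum_z\alpha_zB_{Q_z}$. Give a fraction $\alpha_z$ of the agents the one-period liability $F_z=\log Q_z-\log P_p$, with $\gamma=1$. Then $D\Psi(p)=MT_p$.

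By the inverse function theorem and Sard's theorem, some regular value $\lambda$ of $\Psi$ has a preimage arbitrarily close to $p$, with negative Jacobian. The preimages of $\lambda$ are finite in number, and their Jacobian signs sum to one. So there are at least three. Replacing $F_z$ by $F_z-\lambda\cdot x$ makes them equilibria at zero supply. ∎

Using the uniform law on $\mathcal X$, write
$$f=Ef+b(f)\cdot x+f^\circ,\qquad b(f):=E[xf].$$
Note that $\|b(f)\|\le\|\nabla f\|$. The function $\nabla_jf^\circ$ has mean zero and changes by at most $2\kappa(f)$ along an edge. Since $f^\circ$ also has mean zero,
$$\|\nabla f^\circ\|\le2d\kappa(f),\qquad \|f^\circ\|\le4d^2\kappa(f).\tag{A.2}$$

*Proof of Theorem 3.1(i).* Suppose $Mf=0$ for some $\mu$, some $M\in\mathcal M(\mu)$ and some nonzero $f\in W_p$. Then $b(f)=-Mf^\circ$. Lemma A.1(ii) and (A.2) give
$$0<\|\nabla f\|\le\|b(f)\|+2d\kappa(f)\le\kappa(f)/\underline\varepsilon_d.$$
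This contradicts $\varepsilon(p)<\underline\varepsilon_d$. So Lemma A.2(i) applies. ∎

### A.3 A separation lemma

**Lemma A.3.** *Let $d\ge6$, and let $\mu$ have at most one nonzero coordinate. Suppose that, for a given $p$, $\det(MT_p)\ge0$ for all $M\in\mathcal M$. Then for every $y\ne0$ there is $f\in W_p$ such that $y\cdot Mf\ge0$ for all $M\in\mathcal M$, with strict inequality for some $M$.*

*Proof. Step 1: $\mathcal M$ has nonempty interior in $\mathcal L$.* Say $\mu_j=0$ for $j\ne1$. Every linear functional of $M$ has the form $\sum_j(Mf_j)_j$. It suffices to show that, if it is constant on $\mathcal M$, then every $f_j$ is affine. We identify functions on $\mathcal X$ with multilinear polynomials.

Perturb $Q\in\mathcal Q$ by a small signed measure that annihilates all polynomials of degree at most two. This preserves the mean and $K_Q$. Constancy therefore implies that
$$\sum_{j,k}(K_Q^{-1})_{jk}(x_k-\mu_k)f_j$$
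has degree at most two.

The matrices $K_Q^{-1}$ span all symmetric matrices. To see this, put $D_j=1-\mu_j^2$. For small $t$, the matrix $\operatorname{diag}(D)+t(e_je_k^\top+e_ke_j^\top)$, $j\ne k$, is some $K_Q$. The coefficients of $t$ and $t^2$ in its inverse are nonzero multiples of
$$e_je_k^\top+e_ke_j^\top\quad\text{and}\quad e_je_j^\top/D_j+e_ke_k^\top/D_k,$$
and these span when $d\ge3$. Hence
$$\deg\bigl((x_j-\mu_j)f_k+(x_k-\mu_k)f_j\bigr)\le2\quad\text{for all }j,k.\tag{A.3}$$

For $j\ne1$, put $g_j=x_jf_j$. By (A.3), both $g_j$ and $x_jx_k(g_j+g_k)$ have degree at most two for $j,k\ne1$. Let $1\le|S|\le2$ and $j\notin S$, and choose distinct $k,m\notin S\cup\{1,j\}$. The coefficients of $\prod_{i\in S}x_i$ in $g_j,g_k,g_m$ have pairwise sums zero, so they vanish. Thus $g_j$ contains only the monomials $1$, $x_j$ and $x_jx_i$, and $f_j$ is affine.

Now (A.3) shows that $x_jf_1$ has degree at most two for every $j\ne1$. So $f_1$ has degree at most three. A monomial of degree two or three is excluded by choosing $j$ outside it. Hence $f_1$ is affine.

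*Step 2: every interior point $M$ is injective on $W_p$.* Suppose the kernel $U$ of $M|_{W_p}$ has dimension $r\ge1$. An affine element of $U$ has zero slope, so it is constant and hence zero. We can therefore choose a linear map $M'$ that vanishes on affine functions and maps $U$ isomorphically onto a complement of $M(W_p)$. Then
$$\det((M+tM')T_p)=\alpha t^r+O(t^{r+1}),\qquad\alpha\ne0.$$
By choosing the orientation of $M'|_U$, we make $\alpha<0$. Since $M+tM'\in\mathcal M$ for small $t>0$, this is a contradiction.

*Step 3.* The set $\{(MT_p)^\top y:M\in\operatorname{int}\mathcal M\}$ is nonempty and convex, and it omits $0$. Separate it properly from $0$ by a vector $e$, and take $f=T_pe$. The inequality extends to $\mathcal M$ by continuity. ∎

### A.4 Amplification, and proof of Theorem 3.1(ii)

**Proposition A.4.** *Let $d\ge d_0$ and $\Lambda:=c\chi_{d-147}-4d^2>0$. For every $y\ne0$ there is $\mu\in\{0,e_1/3,\dots,e_d/3\}$ such that, for every $f:\mathcal X\to\mathbb R$,*
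$$\min_{M\in\mathcal M(\mu)}y\cdot Mf\le y\cdot b(f)-\Lambda\|y\|\kappa(f).$$

We first construct a measure, supported on a hyperplane, under which $f$ has a very large slope. We then add a little mass off the hyperplane to direct that slope against $y$.

*Proof.* After scaling and relabeling, assume $|y_1|=\|y\|=1$. Since $d\ge600$, one of the following cases holds.

- **Case A.** There is a set $J_0$ of 300 indices $i\ne1$ with $|y_i|\le7/8$. We take $\mu=0$.
- **Case B.** There is such a set with $|y_i|>7/8$. We take $\mu=e_1/3$.

Since $Mf=b(f)+Mf^\circ$, we may assume $f=f^\circ$ and $\kappa:=\kappa(f)>0$.

*Step 1: a hyperplane transverse to $y$.* We claim that, for any vertex $v$ and any indices $j,k$, there are a set $R\subset J_0\setminus\{j,k\}$ of size 144 and signs $(\tau_i)_{i\in R}$ such that
$$\ell(x):=36(x_1-\mu_1)-\sum_{i\in R}\tau_iv_ix_i$$
satisfies
$$\ell(\mu)=\ell(v)=0,\qquad|\ell(\mu+y)|\ge4.\tag{A.4}$$

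Choose $R$ so that the numbers $v_iy_i$, $i\in R$, are all nonnegative or all nonpositive, and let $\bar y$ be their average. Draw $\tau$ uniformly among the sign vectors with sum $36(v_1-\mu_1)$. This number is one of $\pm36$, $24$ and $-48$, so such vectors exist. Then $\ell(\mu)=\ell(v)=0$, and
$$E_\tau\,\ell(\mu+y)=36\bigl(y_1-(v_1-\mu_1)\bar y\bigr).$$
In Case A, $|(v_1-\mu_1)\bar y|\le7/8$. In Case B, this quantity is either at most $2/3$ or at least $7/6$. So the expectation has absolute value at least $36/8$, and some $\tau$ satisfies (A.4).

*Step 2: level sets of $\ell$.* Let $z\in[-1,1]^d$ satisfy $|z_i|\le1/2$ on $R$, and let $\ell(z)$ be an even integer. We claim that $z$ is the mean of a law on $\{x\in\mathcal X:\ell(x)=\ell(z)\}$.

Replace $z_1$ by $\pm1$, and $z_i$ by $z_i+\tau_iv_i(\pm1-z_1)/4$ for $i\in R$. The two resulting points lie in the cube and have the same value of $\ell$ as $z$. Moreover $z$ is a convex combination of them.

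Their $R$-coordinates lie in slices of $[-1,1]^R$ on which $\sum\tau_iv_it_i$ is an even integer. At a vertex of such a slice, at least 143 coordinates are $\pm1$. The last is then an odd integer, so it too is $\pm1$. The coordinates outside $\{1\}\cup R$ are unconstrained, and the claim follows.

*Step 3: $f$ is far from affine on the hyperplane.* We find distinct $j,k\ne1$, a vertex $v$, and $R,\ell$ as in Step 1, together with a vertex $v'$ that agrees with $v$ outside $I:=\{1,j,k\}\cup R$, such that
$$\ell(v')=0,\qquad|\Delta|\ge\kappa/144,\quad\text{where }\Delta:=\nabla_kf(v)-\nabla_kf(v').$$

If $|\nabla_j\nabla_kf(v)|\ge\kappa/288$ for some $v$ and some distinct $j,k\ne1$, apply Step 1 and obtain $v'$ by reversing coordinate $j$.

Otherwise $|\nabla_1\nabla_kf(v)|=\kappa$ for some $v$ and some $k\ne1$. Choose any $j\notin\{1,k\}$ and apply Step 1. Obtain $v'$ by reversing coordinate 1 and then changing coordinates in $R$ to restore $\ell=0$. The first change moves $\nabla_kf$ by $2\kappa$. The others move it by at most $144\cdot2\kappa/288=\kappa$ in total.

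*Step 4: a large slope.* Let $J$ be the complement of $I$, and $n=|J|=d-147$. Take an invertible sign matrix $A$ of order $n$, with columns indexed by $J$, that attains $\chi_n$. After permuting rows and changing the signs of columns, its rows $A_1,\dots,A_n$ satisfy
$$A_1=v_J,\qquad|(A^{-1})_{m1}|=\chi_n\quad\text{for some }m\in J.$$

Define a law $\pi$ on $\{x_I:\ell=0\}$ as follows. The coordinate $x_1$ has mean $\mu_1$, and given $x_1$ the other coordinates are uniform subject to $\ell=0$. By symmetry, $\pi$ has mean $\mu_I$. Each of its atoms has mass at least $c_0:=2^{-148}$.

Let $\eta$ be the signed measure given by $\int g\,d\eta=\nabla_kg(v_I)-\nabla_kg(v'_I)$. It has masses $\pm1/2$ at four atoms of $\pi$, and it annihilates affine functions. For $t=\pm1$, set
$$Q^t:=\frac1{2n}\sum_{r=1}^n\pi\otimes(\delta_{A_r}+\delta_{-A_r})+\frac{tc_0}{2n}\,\eta\otimes\delta_{A_1}.$$
This is a probability law with mean $\mu$, supported on $\{\ell=0\}$. Under it, $x_I$ and $x_J$ are uncorrelated. So the $J$-components of (A.1), multiplied by $n(A^\top)^{-1}$, read
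$$Aa_J=u+\frac{tc_0\Delta}2\,(1,0,\dots,0)^\top,\qquad u_r:=\frac12\int\bigl(f(\cdot,A_r)-f(\cdot,-A_r)\bigr)d\pi.$$
They determine $a_J$. For at least one of the two signs $t$, the resulting $m$-th coordinate $a_m^*$ satisfies
$$|a_m^*|\ge c_0|\Delta|\chi_n/2\ge2c\chi_n\kappa.$$
Let $Q$ be the corresponding $Q^t$.

*Step 5: directing the slope.* Put $s=2/|\ell(\mu+y)|\le1/2$ and
$$z=sy+\tfrac12\operatorname{sign}(a_m^*)e_m.$$
The points $\mu\pm z$ satisfy the hypotheses of Step 2, and $\ell$ takes opposite values of modulus 2 at them. Let $\nu^\pm$ be the resulting laws. For $0<\delta<1$, the law
$$Q_\delta=(1-\delta)Q+\tfrac\delta2(\nu^++\nu^-)$$
has mean $\mu$. By Lemma A.1(iii), some $a=M_\delta f$ with $M_\delta\in\mathcal M$ solves its normal equations.

The function $\ell$ is linear in $x-\mu$ and vanishes $Q$-a.s. The corresponding combination of the normal equations is therefore
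$$2a\cdot z=E_{\nu^+}f-E_{\nu^-}f.$$
Let $\delta\to0$ along a sequence for which $M_\delta\to M\in\mathcal M$. Then $a=Mf$ satisfies this identity and also the normal equations of $Q$. Thus $a_m=a_m^*$, and (A.2) gives
$$s\,y\cdot Mf\le\|f\|-\tfrac12|a_m^*|\le-\Lambda\kappa.$$
Since $0<s\le1$, the proposition follows. ∎

*Proof of Theorem 3.1(ii).* By Lemma A.2(ii), it suffices to prove $\varepsilon(p)\le d/\Lambda$ under the assumption that $\det(MT_p)\ge0$ for all $M\in\mathcal M(\mu)$ and all $d+1$ choices of $\mu$ in Proposition A.4.

Given $y\ne0$, choose $\mu$ by Proposition A.4, and then $f_y\in W_p$ by Lemma A.3. We obtain
$$y\cdot b(f_y)\ge\Lambda\|y\|\kappa(f_y),\qquad y\cdot b(f_y)>0.\tag{A.5}$$
If $\kappa(f_y)>0$, the second inequality follows from the first. If $f_y$ is affine, it is the strict inequality in Lemma A.3.

By (A.5), no nonzero vector is orthogonal to $b(W_p)$. Hence $b:W_p\to\mathbb R^d$ is an isomorphism. Fix $j\ne k$ and $x\in\mathcal X$. There is then a vector $y$ with
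$$\nabla_j\nabla_kf(x)=y\cdot b(f)\quad\text{for all }f\in W_p.$$
If $y\ne0$, then $\kappa(f_y)\ge y\cdot b(f_y)>0$, and (A.5) gives $\|y\|\le1/\Lambda$. So in all cases
$$|\nabla_j\nabla_kf(x)|\le d\|b(f)\|/\Lambda\le d\|\nabla f\|/\Lambda\quad\text{on }W_p.\qquad∎$$

### A.5 Proof of Theorem 4.1

**Lemma A.5.** *Let $P$ be consistent, with $\sup_p\varepsilon(p)\le\varepsilon\le1/(8d)$. Let $|I|\ge2$, and let $p,p'\in(0,1)^I$ differ only in that $p'_j>p_j$. Then $g=\log P^I_{p'}-\log P^I_p$ satisfies*
$$\kappa(g)\le4\varepsilon\,\nabla_jg(x)\quad\text{for every }x.$$

*Proof.* Let $f=\partial_{p_j}\log P_p$ on the full cube, and put $\alpha=\|\nabla_jf\|$. By consistency, the total mass of an edge in direction $j$ does not depend on $p_j$. So the values of $f$ at its two ends have weakly opposite signs. It follows that $\|\nabla f\|\le\|f\|\le2\alpha$, and $\kappa(f)\le2\varepsilon\alpha$.

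The oscillation of $\nabla_jf$ is thus at most $4d\varepsilon\alpha\le\alpha/2$. It is positive somewhere, because $\sum_{x_j=1}\partial_{p_j}P_p(x)=1$. Hence $\nabla_jf\ge\alpha/2$ everywhere, and $\kappa(f)\le4\varepsilon\nabla_jf(x)$ for all $x$.

Integration in $p_j$ proves the claim when $I$ contains all stocks. For general $I$, restrict to the face where $x_k=1$ for all $k\notin I$, and let those $p_k$ tend to one. On this face $P_p$ converges to $P^I_{p_I}$, and the inequality passes to the limit. ∎

*Proof of (i).* Since $P^0$ is not log-linear, some change in a single coordinate of $p$ gives $\kappa(g)>0$. Since $d\,\overline\varepsilon_d\to0$, for large $d$ we have both $\overline\varepsilon_d\le1/(8d)$ and $4\overline\varepsilon_d\|\nabla g\|<\kappa(g)$. Lemma A.5 then forces $\sup_p\varepsilon(p)>\overline\varepsilon_d$, and Theorem 3.1(ii) applies.

*Proof of (ii).* Such products are log-linear. Conversely, let $P_p\propto we^{\theta\cdot x}$ be consistent. Fix $j$, and let $w_\pm$ be the restrictions of $w$ to $x_j=\pm1$.

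The margin on the other stocks is the limit of $P_p(\cdot,+1)$ as $p_j\to1$, and of $P_p(\cdot,-1)$ as $p_j\to0$. So its logarithm has the same second differences as both $\log w_+$ and $\log w_-$. In particular, $\log(w_+/w_-)=\alpha+a\cdot x$ is affine.

The margin is also proportional to
$$w_-(x)\,e^{\sum_{k\ne j}\theta_kx_k}\bigl(1+e^{2\theta_j+\alpha+a\cdot x}\bigr).$$
Hence $\log(1+e^{2\theta_j+\alpha+a\cdot x})$ is affine on the cube. The function $\log(1+e^t)$ is strictly convex, so two nonzero entries of $a$ would produce a nonzero mixed difference.

Thus $\nabla_j\log w$ depends on at most one coordinate, for each $j$. So $\log w$ has degree at most two, and its quadratic monomials have disjoint supports. This is the asserted product form.

*Proof of (iii).* If every $P^{(d)}$ is log-linear, apply (ii) and Theorem 2.2. Otherwise apply (i) to one that is not. ∎

### A.6 Proof of Theorem 5.1

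Let stocks 1 and 2 have correlation $\rho\ne0$, and put $r=\sqrt{1-\rho^2}$. Reversing the sign of $x_1$, and with it $\mu_1$, changes $\rho$ to $-\rho$. So we may assume $\rho>0$.

*Proof of (i).* Choose $d_1\ge d_0$ such that $\overline\varepsilon_d\le1/(8d)$ for all $d\ge d_1$. If robust multiplicity fails, Lemma A.5 applies to $I=\{1,2\}$. Take $p_1=\Phi(0)$, $p_1'=\Phi(1)$ and $p_2\to0$.

The quantity $2\nabla_1g$ is the change in the conditional log odds of $x_1$ given $x_2$. On $x_2=-1$ it has a finite limit. On the other hand,
$$\frac{\mathbb P(\zeta_1>0\mid\zeta_2=t)}{\mathbb P(\zeta_1>1\mid\zeta_2=t)}=\frac{\Phi(\rho t/r)}{\Phi((\rho t-1)/r)}\to\infty\quad\text{as }t\to-\infty.$$
Integrating the numerator and denominator over $\{\zeta_2\le\Phi^{-1}(p_2)\}$ shows that $\nabla_1g\to\infty$ on $x_2=1$. Hence $\kappa(g)\to\infty$, which contradicts Lemma A.5 at $x_2=-1$.

*Proof of (ii). Step 1: an inequality.* Write $C(u,v)$ for the Gaussian copula, with $u=\Phi(h)$ and $v=\Phi(k)$, and let subscripts denote partial derivatives. We claim that, for all $\rho\in(-1,1)$,
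$$\Gamma:=uC_u+vC_v-C>0.\tag{A.6}$$

We have $C_u=\Phi((k-\rho h)/r)$. For $\rho\le0$, $C$ is therefore convex in $u$. So $uC_u\ge C$, and (A.6) follows.

For $\rho\ge0$, let $\varphi$ and $\varphi_\rho$ be the univariate and bivariate normal densities, and put $\psi=\Phi/\varphi$. This function is increasing. The classical identity $\partial_\rho C=\varphi_\rho(h,k)$ gives
$$\partial_\rho\Gamma=\frac{\varphi_\rho(h,k)}{1-\rho^2}\Bigl[\rho^2+\rho\bigl(k\psi(h)+h\psi(k)\bigr)-1-h\psi(h)-k\psi(k)\Bigr].$$
The bracket is strictly convex in $\rho$, and at $\rho=1$ it equals $(k-h)(\psi(h)-\psi(k))\le0$. So on $[0,1)$ the function $\Gamma$ first increases and then strictly decreases, either phase possibly being empty. It equals $uv>0$ at $\rho=0$ and tends to $0$ as $\rho\to1$. This proves (A.6).

*Step 2: the determinant.* For $i\ge3$, $T_pe_i$ is affine, with slope a positive multiple of $e_i$. For $i=1,2$, write
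$$T_pe_i=\text{const}+a_ix_1+b_ix_2+c_ix_1x_2.$$
Let $(s,t)$ be the first two coordinates of $M(x_1x_2)$. Then $\det(MT_p)$ has the sign of
$$D(s,t):=\det\begin{pmatrix}a_1+sc_1&a_2+sc_2\\ b_1+tc_1&b_2+tc_2\end{pmatrix},$$
which is affine in $(s,t)$.

Let $P_{\pm\pm}$ be the four cell probabilities of the pair, and $\Pi$ their product. At $(s,t)=(1,1)$, the two rows are the gradients in $(u,v)=(p_1,p_2)$ of $\frac12\log\frac C{v-C}$ and $\frac12\log\frac C{u-C}$. Direct calculation gives
$$D(1,1)=\frac{\Gamma}{4C(u-C)(v-C)}=\frac{\Gamma P_{--}}{4\Pi}.$$
Reflecting a coordinate changes the signs of one row and one column. So at each corner $s,t\in\{\pm1\}$,
$$4\Pi\,D(s,t)=\Gamma_{t,s}\,P_{-t,-s},\qquad0<\Gamma_{t,s}\le2,\tag{A.7}$$
where $\Gamma_{t,s}$ is the quantity (A.6) for the reflected pair. In particular, $D>0$ on $[-1,1]^2$.

*Step 3: $d\le3$.* By Lemmas A.1(ii) and A.2(i), it suffices to show that $(s,t)\in[-1,1]^2$ for each $B_S$. For $d=2$, interpolation of $x_1x_2$ at three corners gives $s,t\in\{\pm1\}$.

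Let $d=3$. If two points of $S$ differ only in $x_3$, the third slope is zero and we are in the previous case. Otherwise $S$ is the graph of a non-affine function $x_3=g(x_1,x_2)$ with values $\pm1$. Either $g=\pm x_1x_2$, which gives $(s,t)=(0,0)$, or all four coefficients of $g$ are $\pm1/2$, which gives $s,t\in\{\pm1\}$.

*Step 4: $d\ge4$.* The five points
$$(1,1,-1,-1),\ (1,-1,-1,-1),\ (-1,1,1,1),\ (-1,-1,1,-1),\ (-1,-1,-1,1)$$
are affinely independent, and on them
$$x_1x_2=-1-3x_1+x_2-2x_3-2x_4.$$
Take the uniform law on these points, with any further coordinates independent and uniform. This corresponds to $q_1=\dots=q_4=2/5$. Lemma A.1(iii) gives $M\in\mathcal M$ with $(s,t)=(-3,1)$.

Set $u=1/2$ and $v=\Phi(k)$, and let $k\to-\infty$. Put $\alpha=C_u=\Phi(k/r)$. Since $1+\rho^2/r^2=1/r^2$, the Gaussian tail asymptotics give
$$P_{-+}\le v(1-C_v)=\Phi(k)\Phi(\rho k/r)=o(\alpha).$$
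Therefore $\Gamma_{1,1}=\alpha/2-v(1-C_v)+P_{-+}\sim\alpha/2$, while $P_{--}\to1/2$. By (A.7),
$$4\Pi\,D(-3,1)=4\Pi\bigl(2D(-1,1)-D(1,1)\bigr)=-\alpha/4+o(\alpha).$$
This is eventually negative, and Lemma A.2(ii) completes the proof. ∎
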